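# The Number of Duality Parameters Needed for Attainment in Vertices for Vectorial Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Heyde, Löhne and Tammer showed that, for a vectorial linear program with nonnegative variables, the vertices of the dual feasible set $T_c$ may fail to generate the supremum of the set-valued dual. This set depends on a parameter $c$ in the interior of the ordering cone. We ask how many values of $c$ are needed before their vertices together generate the supremum. We consider feasible problems with $n$ variables, a fixed number $q\ge2$ of objectives and the ordering cone $\mathbb{R}^q_+$.

For $m$ independent equality constraints and a positive objective matrix in general position, the question turns out to be the weak $\varepsilon$-net problem of discrete geometry. If $m/n\to\rho\in(0,1)$, the worst-case number of parameters eventually equals the worst-case size $f_{q-1}(\rho)$ of a weak $\rho$-net for convex sets in $\mathbb{R}^{q-1}$, unless $f_{q-1}$ jumps at $\rho$. In this setting a single parameter, a centerpoint of the cost vectors and unit vectors, is enough if $m-1>(1-1/q)n$, and the constant $1-1/q$ is best possible. For inequality constraints and a nonnegative objective matrix, the worst-case number is $\Theta(n^{\lfloor q/2\rfloor})$.

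## 1 Introduction

The duality theory of Löhne and Tammer [10] assigns to a vectorial linear program a dual whose variables are ordinary multiplier vectors and whose values are sets. With a dual simplex method in view, Heyde, Löhne and Tammer [7] asked whether the vertices of the dual feasible set generate the supremum. They proved this for free variables and an objective matrix of full row rank, and gave a counterexample with nonnegative variables. Later work (Heyde, Löhne [6] and Heyde, Löhne, Tammer [8]) obtains attainment in vertices by keeping the weight vector among the dual variables. The feasible set $T_c$ of [7] is a projection of that larger polyhedron, and vertices can be lost in the projection.

All these duals contain a vector $c$, called the duality parameter by Löhne and Weißing [11], which is fixed at the outset. The dual optimal value does not depend on it, but the vertices that survive the projection do. It is therefore natural to ask whether a good choice of $c$ restores attainment and, if not, how many choices must be combined. We know of no earlier work on this question.

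We answer it for the ordering cone $\mathbb{R}^q_+$ in two settings. The first is that of $m$ independent equations in $n$ nonnegative variables, with positive costs in general position. For $m\ge2$ we characterize the sets of parameters that work for all constraint data. We then show that, for large $n$ and $m/n\to\rho\in(0,1)$, the number of parameters needed is the weak $\varepsilon$-net function of Alon, Bárány, Füredi and Kleitman [1], evaluated at $\rho$, provided that $\rho$ is not one of its jumps. The upper bound uses parameters that depend on the objective alone. The lower bound holds even if they are chosen with full knowledge of the problem. We prove no new bound on weak nets, but every such bound, in either direction, becomes a statement about dual attainment, and conversely.

The second setting is that of inequality constraints and arbitrary nonnegative costs. For fixed $q$, we show that $\Theta(n^{\lfloor q/2\rfloor})$ parameters are needed in the worst case, with an upper bound that does not depend on the number of constraints.

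## 2 Preliminaries

Throughout, $q\ge 2$ and $C=\mathbb{R}^q_+$. We write $e_i$ for unit vectors and $\mathbf 1$ for the vector of ones. Let $M\in\mathbb{R}^{q\times n}$, $A\in\mathbb{R}^{m\times n}$ and $b\in\mathbb{R}^m$. With the numbering of [7], we consider

$$(\mathrm{LP}^2)\qquad \bar P=\operatorname{Inf}M[S],\qquad S:=\{x\in\mathbb{R}^n\mid x\ge0,\ Ax\ge b\},$$

$$(\mathrm{LP}^3)\qquad \bar P=\operatorname{Inf}M[S],\qquad S:=\{x\in\mathbb{R}^n\mid x\ge0,\ Ax= b\}.$$

We always assume that $M\ge0$ and $S\neq\emptyset$, and for $(\mathrm{LP}^3)$ that $\operatorname{rank}A=m$. The *upper image* $\mathcal P:=M[S]+C$ is then a $q$-dimensional polyhedron in $C$.

For $c\in\operatorname{int}C$ let $B_c:=\{w\in C\mid c^Tw=1\}$. The dual feasible set and the dual objective are

$$T_c:=\{u\in\mathbb{R}^m\mid \exists w\in B_c:\ A^Tu\le M^Tw\},\qquad D_c(u):=c\,u^Tb+\operatorname{Inf}(M-c\,u^TA)[\mathbb{R}^n_+],$$

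with the additional condition $u\ge0$ in the case of $(\mathrm{LP}^2)$. Here $\operatorname{Inf}B$ is the set of weakly minimal points of the upper closure $\operatorname{cl}(B+C)$. The operation Sup corresponds to intersecting upper closures. Strong duality states that $\operatorname{Sup}\bigcup_{u\in T_c}D_c(u)=\bar P$ for every $c\in\operatorname{int}C$; see [10] and [7, Section 2].

For $u\in T_c$, the dual cone of $(M-c\,u^TA)[\mathbb{R}^n_+]+C$ is generated by the polytope $W_c(u):=\{w\in B_c\mid A^Tu\le M^Tw\}$. Hence the upper closure of $D_c(u)$ is

$$d_c(u)=\{y\in\mathbb{R}^q\mid w^Ty\ge b^Tu\ \text{ for all } w\in W_c(u)\}\supseteq\mathcal P. \tag{1}$$

We call a nonempty finite set $\Gamma\subseteq\operatorname{int}C$ *sufficient* for a problem if

$$\operatorname{Sup}\bigcup_{c\in\Gamma}\ \bigcup_{u\in\operatorname{ext}T_c}D_c(u)=\bar P,\qquad\text{that is,}\qquad \bigcap_{c\in\Gamma}\ \bigcap_{u\in\operatorname{ext}T_c}d_c(u)=\mathcal P,$$

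where $\operatorname{ext}T_c$ is the set of vertices of $T_c$. For $|\Gamma|=1$ this is the attainment property of [7].

To treat both problems at once, let $a_j$ and $v_j$ $(j=1,\dots,n)$ be the columns of $A$ and $M$, and put $(a_{n+i},v_{n+i}):=(0,e_i)$ for $i=1,\dots,q$. For $(\mathrm{LP}^2)$ we also put $(a_{n+q+i},v_{n+q+i}):=(-e_i,0)$ for $i=1,\dots,m$. In both cases the $a_j$ span $\mathbb{R}^m$. With

$$K:=\{(u,w)\mid a_j^Tu\le v_j^Tw\ \text{ for all } j\}$$

we have

$$\mathcal P=\{y\mid (b,y)\in\operatorname{cone}\{(a_j,v_j)\}_j\},\qquad T_c=\{u\mid\exists w:\ (u,w)\in K,\ c^Tw=1\}.$$

For $(u,w)\in K$ let $J(u,w):=\{j\mid a_j^Tu=v_j^Tw\}$. For an index set $J$ let $C_J:=\operatorname{cone}\{v_j\mid j\in J\}\subseteq C$.

For $w\in C$, let $U(w)$ be the set of maximizers of $b^Tu$ subject to $(u,w)\in K$. By scalar duality, the maximum exists and equals $\min_{y\in\mathcal P}w^Ty$. The polyhedron $U(w)$ has a vertex because the $a_j$ span $\mathbb{R}^m$. Moreover, $U(\lambda w)=\lambda U(w)$ for $\lambda>0$.

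Finally, $M$ is called *generic* if its entries are positive and any $q$ of the vectors $v_1,\dots,v_{n+q}$ are linearly independent.

## 3 Dual Attainment for Several Parameters

Our first example shows that two parameters can succeed where every single one fails.

**Example 3.1** Consider $(\mathrm{LP}^2)$ with

$$M=\begin{pmatrix}1&2\\2&1\end{pmatrix},\qquad A=\begin{pmatrix}1&1\end{pmatrix},\qquad b=1.$$

The facets of $\mathcal P$ are given by $y_1\ge1$, $y_2\ge1$ and $y_1+y_2\ge3$. Each $T_c$ is an interval $[0,t_c]$. We have $d_c(0)=C$, and $d_c(t_c)$ is a translated planar cone, which has at most two edges. So no single $c$ is sufficient.

For $c=(1,2)^T$ we find $t_c=1$ and $d_c(1)=\{y\mid y_1\ge1,\ y_1+y_2\ge3\}$. By symmetry, $\{(1,2)^T,(2,1)^T\}$ is sufficient.

Some restriction on the signs in $M$ is needed. In [7, Example 3.1], changing $c$ only rescales $T_c$ and leaves the dual values at its four vertices unchanged, so no set of parameters is sufficient there.

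The next four propositions reduce our question to one about the cones $C_J$.

**Proposition 3.2** *A set $\Gamma$ is sufficient if and only if for every facet of $\mathcal P$ there is some $c\in\Gamma$ with $U(w)\cap\operatorname{ext}T_c\ne\emptyset$, where $w$ is the inner normal of the facet that lies in $B_c$.*

**Proof.** By (1), the intersection of the sets $d_c(u)$, for $c\in\Gamma$ and $u\in\operatorname{ext}T_c$, is described by finitely many inequalities $w^Ty\ge b^Tu$ with $w\in W_c(u)$. All of them are valid on $\mathcal P$. If they describe $\mathcal P$, every facet inequality occurs among them, and the corresponding $u$ belongs to $U(w)$. Conversely, if $u\in U(w)\cap\operatorname{ext}T_c$, then $d_c(u)$ lies in the halfspace of the facet. □

**Proposition 3.3** *Let $w$ be an inner normal of a facet of $\mathcal P$, let $u$ be a vertex of $U(w)$, and let $J=J(u,w)$.*

(i) *The vectors $(a_j,v_j)$, $j\in J$, span the hyperplane $H:=\{(a,y)\mid u^Ta=w^Ty\}$. In particular, $|J|\ge m+q-1$.*

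(ii) *If $c\in\operatorname{int}C_J$, then $u/(c^Tw)$ is a vertex of $T_c$.*

**Proof.** (i) The span $L$ of these vectors lies in $H$. For $y$ in the facet, $(b,y)$ belongs to $H$ and is a nonnegative combination of the $(a_j,v_j)$. Only indices in $J$ can occur in this combination. Taking differences gives $\{0\}\times w^\perp\subseteq L$. Since $u$ is a vertex of $\{u'\mid(u',w)\in K\}$, the $a_j$ with $j\in J$ span $\mathbb{R}^m$. Thus $\dim L\ge m+q-1$.

(ii) We may assume $c^Tw=1$. Let $u=\frac12(u'+u'')$, where $(u',w'),(u'',w'')\in K$ and $c^Tw'=c^Tw''=1$. The vector $z:=\frac12(w'+w'')-w$ satisfies $c^Tz=0$ and $v_j^Tz\ge0$ for $j\in J$. As $c\in\operatorname{int}C_J$, this forces $z=0$.

Hence $(u,w)$ is the midpoint of $(u',w')$ and $(u'',w'')$, so the constraints in $J$ are active at both points. By (i), both are multiples of $(u,w)$. The normalization gives $u'=u''=u$. □

**Proposition 3.4** *Let $(u,w)\in K$, $w\neq0$ and $J=J(u,w)$. Suppose that the vectors $(a_j,v_j)$, $j\in J$, have rank $m+q-1$ and that $b=\sum_{j\in J}\lambda_ja_j$ with all $\lambda_j>0$. Then $w$ is an inner normal of a facet of $\mathcal P$, and $U(w)=\{u\}$.*

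**Proof.** The vectors span the hyperplane $H$ defined above. Since $w\ne0$, this hyperplane projects onto $\mathbb{R}^m$, so the $a_j$ with $j\in J$ span $\mathbb{R}^m$. In particular, the standing assumptions on $S$ and $A$ follow from the hypotheses.

Put $\bar y:=\sum_{j\in J}\lambda_jv_j$. The point $(b,\bar y)$ is interior, relative to $H$, to the cone generated by these vectors. So $\mathcal P$ contains a neighbourhood of $\bar y$ in $\bar y+w^\perp$. As $w^Ty\ge b^Tu=w^T\bar y$ on $\mathcal P$, we obtain a facet, and $u\in U(w)$.

Any $u'\in U(w)$ satisfies $\sum_{j\in J}\lambda_j(v_j^Tw-a_j^Tu')=0$. Every term is nonnegative and therefore vanishes, which gives $u'=u$. □

**Proposition 3.5** *Let $(u,w)\in K$, $w\in B_c$ and $J=J(u,w)$, and suppose that $c\notin\operatorname{int}C_J$.*

(i) *There is some $z\neq0$ with $c^Tz=0$ and $v_j^Tz\ge0$ for all $j\in J$.*

(ii) *For such a $z$, let $J_0:=\{j\in J\mid v_j^Tz=0\}$. If there are $h\ne0$ and $z'$ with $c^Tz'=0$ and $a_j^Th=v_j^Tz'$ for all $j\in J_0$, then $u\notin\operatorname{ext}T_c$.*

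(iii) *For $(\mathrm{LP}^3)$ with generic $M$ and $m\ge2$, we have $u\notin\operatorname{ext}T_c$.*

**Proof.** (i) This is clear if $C_J=\{0\}$. Otherwise, separation yields a vector $z_0\ne0$ that is nonnegative on $C_J$ and satisfies $c^Tz_0\le0$. It is not a negative multiple of $\mathbf 1$, because $\{0\}\neq C_J\subseteq C$. Take $z=z_0+\lambda\mathbf 1$, with $\lambda\ge0$ chosen so that $c^Tz=0$.

(ii) For small $\eta>0$ we have $\pm\eta\,a_j^Th\le v_j^T(z\pm\eta z')$ for all $j\in J$. For small $\theta>0$, both points $(u,w)+\theta(\pm\eta h,\ z\pm\eta z')$ therefore lie in $K$. Thus $u\pm\theta\eta h\in T_c$.

(iii) The vectors $v_j$, $j\in J_0$, lie in a hyperplane, so they are linearly independent by genericity. Let $Z$ be the intersection of their span with $c^\perp$. Then $\dim(\mathbb{R}^m\times Z)\ge m+|J_0|-1>|J_0|$, so the equations $a_j^Th=v_j^Tz'$ $(j\in J_0)$ have a nonzero solution $(h,z')\in\mathbb{R}^m\times Z$. If $h$ were zero, $z'$ would be orthogonal to $Z$ and hence zero. So (ii) applies. □

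For generic costs we can now describe the sets of parameters that work for all constraints.

**Theorem 3.6** *Let $M$ be generic and $2\le m\le n$. A set $\Gamma$ is sufficient for all problems $(\mathrm{LP}^3)$ with objective matrix $M$ and $m$ constraints if and only if*

$$\Gamma\cap\operatorname{int}C_J\neq\emptyset\qquad\text{for all } J\subseteq\{1,\dots,n+q\}\text{ with }|J|=m+q-1.$$

**Proof.** The condition implies sufficiency by Propositions 3.2 and 3.3.

For the converse, let $J$ be given. If $J$ contains $n+1,\dots,n+q$, then $C_J=C$ and there is nothing to show. Otherwise put $w:=\sum_{i:\,n+i\notin J}e_i\ne0$. Let the $j$-th entry of the first row of $A$ be $v_j^Tw$ for $j\in J$, and $v_j^Tw-1$ for $j\notin J$. Then $u:=e_1$ satisfies $(u,w)\in K$ and $J(u,w)=J$, whatever the other rows are.

The space $\{\lambda\in\mathbb{R}^J\mid\sum_j\lambda_jv_j=0\}$ has dimension $m-1$, and its elements are determined by their entries with $j\le n$. We can therefore choose the other $m-1$ rows of $A$ so that they define an injective map on this space. The vectors $(a_j,v_j)$, $j\in J$, are then linearly independent.

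With $b:=\sum_{j\in J}a_j$, Proposition 3.4 shows that $w$ is a facet normal and $U(w)=\{u\}$. By Propositions 3.2 and 3.5 (iii), a sufficient set for this problem must meet $\operatorname{int}C_J$. □

We turn to inequality constraints. The upper bound below rests on piercing all simplices spanned by a point set. In the plane this was done by Katchalski and Meir [9]; for higher dimensions see Cano, Hurtado and Urrutia [5]. Our count follows the idea of Seidel's proof of the asymptotic upper bound theorem [15], and we claim no novelty for that step.

**Theorem 3.7** *Let $q\ge2$ be fixed.*

(i) *For every $M\ge0$ there is a set $\Gamma$ with*
$$|\Gamma|\le\binom{n+q}{\lfloor q/2\rfloor}+\binom{n+q}{\lfloor (q-1)/2\rfloor}$$
*that is sufficient for all problems $(\mathrm{LP}^2)$ with objective matrix $M$, whatever their number of constraints.*

(ii) *For all large $n$ there is a problem $(\mathrm{LP}^2)$ with $M>0$, $A\ge0$ and $m=q+1$ for which every sufficient set has $\Omega(n^{\lfloor q/2\rfloor})$ elements.*

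**Proof.** (i) Choose $g\in\mathbb{R}^q$ outside all hyperplanes spanned by vectors among $v_1,\dots,v_{n+q}$. For small $\eta>0$ consider the points

$$\sum_{j\in I}v_j+\eta g\quad(|I|=\lfloor q/2\rfloor),\qquad\qquad\sum_{j\in I}v_j-\eta g\quad(|I|=\lfloor(q-1)/2\rfloor),$$

where $I\subseteq\{1,\dots,n+q\}$. Let $\Gamma$ consist of those that lie in $\operatorname{int}C$.

If $\{v_j\mid j\in G\}$ is a basis, all coordinates of $g$ in this basis are nonzero. Either at most $\lfloor q/2\rfloor$ of them are negative, or at most $\lfloor(q-1)/2\rfloor$ are positive. Choosing $I\subseteq G$ to contain the respective indices shows that $\Gamma$ meets $\operatorname{int}C_G$.

Now let $w$ be a facet normal and $u$ a vertex of $U(w)$. If $u=0$, then $u$ is a vertex of every $T_c\subseteq\mathbb{R}^m_+$. Otherwise the hyperplane $H$ of Proposition 3.3 projects onto $\mathbb{R}^q$. Then $J(u,w)$ contains the indices of a basis, and Proposition 3.3 (ii) applies to some $c\in\Gamma$. Proposition 3.2 completes the proof.

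(ii) We use the moment curve $p(t):=(1,t,\dots,t^{q-1})^T$ and Gale's evenness condition. Put $N:=\lfloor n/2\rfloor$. Consider the $q$-element sets $G\subseteq\{1,\dots,N\}$ that consist of $\lfloor q/2\rfloor$ disjoint pairs of consecutive integers, together with the element $1$ if $q$ is odd. There are $\Omega(N^{\lfloor q/2\rfloor})$ of them.

Write $\prod_{\tau\in G}(t-\tau)=t^q+\ell_G^Tp(t)$. Choose $\kappa$ so large that all vectors $w_G:=\ell_G+\kappa\mathbf 1$ and all numbers $\alpha(t):=\kappa\mathbf 1^Tp(t)-t^q$ $(t=1,\dots,N)$ are positive. The product is nonnegative at these integers, so

$$w_G^Tp(t)\ge\alpha(t)\quad(t=1,\dots,N),\qquad\text{with equality exactly for }t\in G. \tag{2}$$

By (2), $w_G^Ty\le w_{G'}^Ty$ on the cone $K_G:=\operatorname{cone}\{p(t)\mid t\in G\}$, for every $G'$. If two such cones had a common interior point, $w_G$ and $w_{G'}$ would agree on an open set, and (2) would give $G=G'$. So the cones $K_G$ have disjoint interiors.

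A random colouring $\chi:\{1,\dots,N\}\to\{1,\dots,q\}$ is injective on a given $G$ with probability $q!/q^q$. Fix a colouring that is injective on $\Omega(N^{\lfloor q/2\rfloor})$ of the sets. Take variables $x_t$ and $x_t'$, both with cost vector $p(t)$, and the constraints

$$\sum_t\alpha(t)x_t\ge1,\qquad\qquad\sum_{t:\,\chi(t)=i}\alpha(t)x'_t\ge1\quad(i=1,\dots,q). \tag{3}$$

If $n$ is odd, add a variable with cost $\mathbf 1$ that occurs in no constraint.

Let $\chi$ be injective on $G$. By (2), $(\mathbf 1,w_G)\in K$, and its active set $J$ consists of the $2q=m+q-1$ variables $x_t,x'_t$ with $t\in G$. The corresponding vectors $(a_j,v_j)$ are linearly independent, because each $x'_t$ is the only active variable in its row and the $p(t)$, $t\in G$, form a basis. Moreover, $b=\mathbf 1$ is a positive combination of these $a_j$. By Proposition 3.4, $w_G$ is a facet normal and $U(w_G)=\{\mathbf 1\}$.

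Suppose $c\notin\operatorname{int}K_G=\operatorname{int}C_J$, and take $z$ from Proposition 3.5 (i). Then $p(t)^Tz>0$ for some $t\in G$. Let $h$ be the unit vector of the row containing $x_t'$, and let $z'=0$. Proposition 3.5 (ii) shows that $\mathbf 1/(c^Tw_G)$ is not a vertex of $T_c$. Hence a sufficient set meets $\operatorname{int}K_G$ for each of these sets $G$. □

## 4 Comparison with weak $\varepsilon$-nets

Let $X\subseteq\mathbb{R}^d$ be finite and nonempty, and let $0<\varepsilon\le1$. A *weak $\varepsilon$-net* for $X$ is a set that meets every convex set containing at least $\varepsilon|X|$ points of $X$. Let $f_d(\varepsilon)$ be the least number such that every $X$ has a weak $\varepsilon$-net of at most this size. The function $f_d$ is nonincreasing, and it is elementary that $f_1(\varepsilon)=\lfloor1/\varepsilon\rfloor$. We recall the following facts.

**Theorem 4.1**

(i) (Alon, Bárány, Füredi, Kleitman [1]) *$f_d(\varepsilon)$ is finite.*

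(ii) (Centerpoint theorem, see [12]) *For every $X$ there is a point, called a centerpoint, that lies in all convex sets containing more than $\frac{d}{d+1}|X|$ points of $X$.*

(iii) (Mustafa, Ray [13]) *$f_2(\varepsilon)\le2$ for $\varepsilon>4/7$, and $f_2(\varepsilon)\ge3$ for $\varepsilon<4/7$.*

(iv) (Bukh, Matoušek, Nivasch [4]; Rubin [14]) *For fixed $d\ge2$ and $\eta>0$, we have $f_d(\varepsilon)=\Omega(\varepsilon^{-1}\log^{d-1}(1/\varepsilon))$ and $f_d(\varepsilon)=O(\varepsilon^{-(d-1/2+\eta)})$.*

Theorem 3.6 requires points in the interiors of convex hulls, whereas a net may meet them only on the boundary. In general position the difference is small.

**Proposition 4.2** *Let $X\subseteq\mathbb{R}^d$ be finite, with any $d+1$ of its points affinely independent, and let $r>0$. Suppose that a finite set $Y$ meets $\operatorname{conv}X'$ for all $X'\subseteq X$ with $|X'|\ge r$. Then $Y$ meets $\operatorname{int}\operatorname{conv}X'$ for all $X'\subseteq X$ with $|X'|\ge\max\{r+|Y|,\,d+1\}$.*

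**Proof.** Suppose that every $y\in Y\cap\operatorname{conv}X'$ is a boundary point. A supporting hyperplane at $y$ contains at most $d$ points of $X'$, and these are affinely independent. So $y$ has a unique representation as a convex combination of points of $X'$. For each such $y$, delete from $X'$ one point that has a positive coefficient in this representation. At least $r$ points remain, and their convex hull misses $Y$, a contradiction. □

Let $\gamma_q(n,m)$ be the least number such that every problem $(\mathrm{LP}^3)$ with $n$ variables, $m$ constraints and generic $M\in\mathbb{R}^{q\times n}$ has a sufficient set of at most this size. The set may depend on $M$, $A$ and $b$. The following theorem is our main result.

**Theorem 4.3** *Let $q\ge2$ be fixed, and let $m=m(n)$ satisfy $m/n\to\rho\in(0,1)$. If $0<\varepsilon<\rho<\varepsilon'\le1$, then*

$$f_{q-1}(\varepsilon')\ \le\ \gamma_q(n,m)\ \le\ f_{q-1}(\varepsilon)\qquad\text{for all large }n.$$

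*The upper bound is achieved by sets that depend only on $M$ and $\varepsilon$. In particular, if $f_{q-1}$ is continuous at $\rho$, then $\gamma_q(n,m)=f_{q-1}(\rho)$ for all large $n$.*

**Proof.** We identify $\mathbb{R}^{q-1}$ with the affine hull of $\Delta:=\{y\in C\mid\mathbf 1^Ty=1\}$. Interiors and neighbourhoods of subsets of $\Delta$ refer to this affine hull.

a) *Upper bound.* For generic $M$, the $n+q$ points $v_j/(\mathbf 1^Tv_j)$ are in general position in $\Delta$. Let $Y$ be a weak $\varepsilon$-net for them with $|Y|\le f_{q-1}(\varepsilon)$. For large $n$ we have

$$m+q-1\ge\varepsilon(n+q)+f_{q-1}(\varepsilon).$$

By Proposition 4.2, $Y$ meets the interior of the convex hull of any $m+q-1$ of the points. By Theorem 3.6, $Y\cap\operatorname{int}C$ is sufficient for all $A$ and $b$.

b) *Lower bound: the objective matrix.* We construct a single problem in which every large subset of an extremal configuration gives rise to a facet. Put $f:=f_{q-1}(\varepsilon')$, and let $X$ be a finite set with no weak $\varepsilon'$-net of size $f-1$. After an affine transformation, $X$ lies in the interior of $\Delta$. Let $X_1,\dots,X_s$ be its subsets with at least $\varepsilon'|X|$ points.

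No $f-1$ points meet all the sets $\operatorname{conv}X_k$. By compactness, there is a $\delta>0$ such that the same holds for their open $\delta$-neighbourhoods $Q_1,\dots,Q_s$, and such that these lie in the interior of $\Delta$. None of these objects depends on $n$.

Choose distinct points $y^k\in Q_k$ and put $w_k:=(2+\|y^k\|^2)\mathbf 1-2y^k>0$. For $y\in\Delta$ we have

$$w_l^Ty-w_k^Ty=\|y-y^l\|^2-\|y-y^k\|^2.$$

We place the columns of $M$ in $\Delta$ in three groups.

- For each $k$, take $q$ columns in $Q_k$, with index set $P_k$, so close to $y^k$ that
$$w_k^Tv_j<w_l^Tv_j\qquad(j\in P_k,\ l\ne k). \tag{4}$$
- For each $k$, take $s$ further columns in $Q_k$, with index set $R_k$.
- Distribute the remaining $n-s(q+s)$ columns as evenly as possible among the open $\delta$-balls around the points of $X$.

These conditions are open, so we can make $M$ generic.

Each $Q_k$ contains at least $\varepsilon'n-O(1)$ columns of the third group. For large $n$ this number exceeds $m$, and also $m-1\ge s$. We can therefore extend $R_k$ to a set $I_k$ of $m-1$ indices, using columns of the third group that lie in $Q_k$. Note that $R_k\cap I_l=\emptyset$ for $l\neq k$.

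c) *The constraints.* Let $R$ be the set of indices of the second and third groups. We first construct a matrix $\tilde A$ with $m-1$ rows and columns $\tilde a_j$, $j\in R$. For $k=1,\dots,s$, its $k$-th row is to satisfy

$$\tilde a_{kj}=w_k^Tv_j\quad(j\in I_k),\qquad\qquad\tilde a_{kj}<w_k^Tv_j\quad(j\in R\setminus I_k). \tag{5}$$

Consider the $s\times s$ block formed by these rows and the columns in $R_k$. Condition (5) prescribes a positive $k$-th row and lets the other rows range over a nonempty open set. Since the $R_k$ are disjoint, we can make all $s$ blocks invertible.

The first $s$ rows are then linearly independent on each $I_k$. So the determinant of $(\tilde a_j)_{j\in I_k}$ is a nonzero polynomial in the entries of the remaining $m-1-s$ rows, or a nonzero constant if there are none. We choose these entries so that all $s$ determinants are nonzero.

Put $\sigma_k:=\sum_{j\in I_k}\tilde a_j$. For $\theta>0$ define $A$ and $b$ by

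$$a_j:=\begin{pmatrix}0\\ \tilde a_j\end{pmatrix}\ \ (j\in R),\qquad a_j:=(w_k^Tv_j)\begin{pmatrix}1\\-\theta\sigma_k\end{pmatrix}\ \ (j\in P_k),\qquad b:=\begin{pmatrix}1\\0\end{pmatrix}.$$

d) *The facets.* Let

$$u_k:=\begin{pmatrix}1+\theta\,e_k^T\sigma_k\\ e_k\end{pmatrix}.$$

For $j\in R$ we have $a_j^Tu_k=\tilde a_{kj}$. For $j\in P_l$ we have

$$a_j^Tu_k=(w_l^Tv_j)\bigl(1+\theta\,e_k^T(\sigma_k-\sigma_l)\bigr).$$

This equals $w_k^Tv_j$ if $l=k$. If $l\ne k$, it is smaller than $w_k^Tv_j$ for small $\theta$, by (4). Fix a $\theta$ that works for all $k$, $l$ and $j$. Together with (5) and $w_k>0$, this gives

$$(u_k,w_k)\in K,\qquad J(u_k,w_k)=J_k:=P_k\cup I_k.$$

The $m+q-1$ vectors $(a_j,v_j)$, $j\in J_k$, are linearly independent. Indeed, if a combination with coefficients $\lambda_j$ vanishes, the first row of $A$ gives $\sum_{j\in P_k}\lambda_jw_k^Tv_j=0$. The other rows then give $\sum_{j\in I_k}\lambda_j\tilde a_j=0$, so $\lambda_j=0$ on $I_k$. Finally $\lambda_j=0$ on $P_k$, because $M$ is generic.

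Moreover, $b$ is the combination of the $a_j$, $j\in J_k$, with the positive coefficients $1/(q\,w_k^Tv_j)$ on $P_k$ and $\theta$ on $I_k$. By Proposition 3.4, the problem is feasible, $\operatorname{rank}A=m$, each $w_k$ is a facet normal, and $U(w_k)=\{u_k\}$.

Let $\Gamma$ be sufficient for this problem. By Propositions 3.2 and 3.5 (iii), $\Gamma$ meets every cone $C_{J_k}$. The columns indexed by $J_k$ lie in the convex set $Q_k$. Hence the points $c/(\mathbf 1^Tc)$, $c\in\Gamma$, meet all the sets $Q_k$, and $|\Gamma|\ge f$.

The last assertion follows because the integer-valued function $f_{q-1}$ is constant near each point of continuity. □

**Corollary 4.4** *Consider $(\mathrm{LP}^3)$ with generic $M$. In (ii)–(v), let $m/n\to\rho\in(0,1)$ and let $n$ be large.*

(i) *Suppose $m-1>(1-1/q)n$, and let $c$ be a centerpoint of the points $v_j/(\mathbf 1^Tv_j)$, $j=1,\dots,n+q$. Then $c\in\operatorname{int}C$, and the vertices of $T_c$ generate the supremum for all $A$ of rank $m$ and all $b$ with $S\ne\emptyset$.*

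(ii) *If $\rho<1-1/q$, there are problems for which the vertices of $T_c$ fail to generate the supremum for every $c\in\operatorname{int}C$.*

(iii) *$\gamma_2(n,m)=\lfloor1/\rho\rfloor$ if $1/\rho$ is not an integer.*

(iv) *$\gamma_3(n,m)=2$ for $4/7<\rho<2/3$, and $\gamma_3(n,m)\ge3$ for $\rho<4/7$.*

(v) *For $q\ge3$, $\eta>0$ and small $\rho$, the number $\gamma_q(n,m)$ is $\Omega(\rho^{-1}\log^{q-2}(1/\rho))$ and $O(\rho^{-(q-3/2+\eta)})$, with constants that depend only on $q$ and $\eta$.*

**Proof.** (i) The assumption is equivalent to $m+q-2>(1-1/q)(n+q)$. So $c$ lies in the convex hull of any $m+q-2$ of the points. Apply Proposition 4.2 with $Y=\{c\}$, and then Theorem 3.6.

(ii) The facets of a simplex have no common point, so $f_{q-1}(1-1/q)\ge2$. Apply Theorem 4.3.

The remaining statements follow from Theorem 4.3, Theorem 4.1, part (ii) and the formula for $f_1$. □

**Remark 4.5** The function $f_{q-1}$ has finitely many jumps in each interval $[\rho_0,1]$ with $\rho_0>0$. They must be excluded from the equality in Theorem 4.3: if $m/n$ approaches a jump slowly enough from one side, the theorem gives the corresponding one-sided limit. The bounds in Corollary 4.4 are only samples. Recent work on $f_d$, such as [2], [3] and [16], transfers in the same way.

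The last example shows that genericity cannot be replaced by $M\ge0$ in Theorem 4.3.

**Example 4.6** Write the constraints (3) as equations, and add $k$ variables of zero cost, each fixed to the value $1$ by an equation of its own. This gives a problem $(\mathrm{LP}^3)$ with $n=2N+k$ and $m=q+1+k$.

The proof of Theorem 3.7 (ii) still applies, with multiplier $0$ for the new equations. The new variables are active, they raise the rank by $k$, and they do not change $C_J$. So every sufficient set has $\Omega(N^{\lfloor q/2\rfloor})$ elements. Choosing $k$ proportional to $N$, we can make $m/n$ tend to any $\rho\in(0,1)$, while the number of parameters needed tends to infinity.
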